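# LOWER BOUNDS FOR LINEAR FORMULATIONS AND NARROW BAND METHODS IN DISCRETE MULTI-LABEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic total variation with a non-convex data term, on an $N\times N$ grid with labels $0,\dots,M$, can be minimized exactly by lifting to a volume of size $N^2M$. We show that this size is essentially optimal in two settings where the data consist of only $O(N^2)$ numbers. First, every linear program with data-independent constraints that is exact for all quadratic data terms, convex or not, has at least $N^2M^{1-\varepsilon}$ inequalities. This holds unconditionally for all large $M\le N^{c\log N}$, where $c=c(\varepsilon)>0$. Second, consider the stereo energy with any fixed rational weight, images with three gray levels, and $M=\lfloor N^\gamma/2\rfloor$, $0<\gamma\le1$. Under the Strong Exponential Time Hypothesis, for no $\varepsilon,\eta>0$ can one find in time $O(N^2M^{1-\varepsilon})$ a band of half-width $(\frac12-\eta)M$ that contains a global minimizer.

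**Key words.** multi-label problems, total variation, narrow band, extension complexity, fine-grained complexity.

**AMS subject classifications.** 68U10, 68Q17, 90C05

## 1. Introduction.

This paper asks whether the extra dimension used to convexify multi-label problems can be removed without losing global optimality.

Let $\Omega=\{1,\dots,N\}^2$ and $\mathcal U=\{0,\dots,M\}^\Omega$. We consider the energy
$$\mathcal R_W(u)=\sum_{p\sim q}|u_p-u_q|+\sum_{p\in\Omega}W(p,u_p),\qquad u\in\mathcal U, \tag{1.1}$$
where the first sum runs over the edges of the four-neighbor grid. Ishikawa [13], and Pock et al. [16] in the continuous setting, minimize it by taking the subgraph of $u$ as the unknown. This gives a linear program with $O(N^2M)$ inequalities. It is a minimum cut problem, solvable in time $(N^2M)^{1+o(1)}$ for polynomially bounded integer data [8].

Baeza, Caselles, Gargallo and Papadakis [3] seek the cost of a two-dimensional problem by working in a narrow band around the current solution. They prove convergence to a local minimum, and observe stereo energies within 1% of the global one. Large savings are also reported in [17]. It is natural to hope that a better initialization, a better choice of band, or a smaller convex formulation would make such savings compatible with exactness.

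For an arbitrary table $W$ this is impossible, since the table has $N^2(M+1)$ entries. The question has content when the data are themselves two-dimensional. We answer it negatively in two such cases.

In the first, $W(p,\cdot)$ is a polynomial of degree at most two for each $p$; we call such a $W$ *quadratic*. If these polynomials are convex, the dependence on $M$ is logarithmic [11]. There is then also an exact linear program of size $O(N^2\log M)$, obtained by using at each pixel the formulation of $\operatorname{conv}\{(s,s^2):s=0,\dots,M\}$ from [5]. Without convexity, we prove that every exact linear program whose constraints do not depend on $W$ needs $N^2M^{1-\varepsilon}$ inequalities, for all large $M\le N^{c\log N}$ (Theorem 5.1). No complexity assumption is used. Counting dimensions cannot give this, since the energies span a space of dimension $O(N^2)$.

The second case is the stereo energy of [3], with $M$ a fixed power of $N$, at most $N/2$. Here the lower bound applies to arbitrary algorithms, in particular to adaptive bands, but assumes the Strong Exponential Time Hypothesis (SETH). Time $O(N^2M^{1-\varepsilon})$ does not suffice to find a band of half-width $0.49M$ containing a global minimizer. Nor does it suffice to decide whether a local minimum for the half-width $0.99M$ is global (Theorem 6.1).

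Let us relate the proofs to earlier work. For the first result, the difficulty is to encode a complete graph of interactions in a planar grid using only quadratics. We store the interacting variables in the digits of a single label. The digits are read by a variant of the parametric shortest path constructions of Carstensen [7] and Mulmuley and Shah [15], which Gajjar and Radhakrishnan [10] made planar. From them we take the idea of a path whose cost couples its entry height to a staircase function of the parameter. We need in addition an exactly quadratic optimal value and an almost lossless use of the parameter range. We conclude with Yannakakis' factorization argument [20], applied to a large-alphabet version of the matrix in [9]. Polytopes of small dimension with nearly maximal extension complexity were first constructed in [14], by a different method.

The second result is a reduction from orthogonal vectors [19]. As in the lower bounds for one-dimensional alignment [2, 6], each gadget has a default option of fixed cost.

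Both results concern exact minimization in the worst case, so they do not conflict with the experiments of [3, 17]. The first does not cover semidefinite relaxations such as those of [4].

The paper is organized as follows. Section 2 reduces planar order problems to (1.1). Section 3 constructs the digit reader, and Section 4 uses it to represent arbitrary pairwise energies. Section 5 proves the bound for linear formulations. Section 6, which is independent of Sections 2–5, treats disparity estimation.

## 2. Basic properties of planar order problems.

An *order problem* consists of an oriented simple planar graph and a cost $G(u)=\sum_v g_v(u_v)$, where each $g_v$ is a real polynomial of degree at most two. A labeling of the vertices by $\{0,\dots,M\}$ is *feasible* if $u_a\le u_b$ for every arc $(a,b)$. We minimize $G$ over feasible labelings. This is a case of non-convex isotonic regression [1].

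**Lemma 2.1.** *There is a constant $C$ with the following property. Suppose that the graph has at most $\lfloor N/(Cn)\rfloor^2$ components, each with at most $n$ vertices. Then there is a map $u\mapsto\hat u$ from feasible labelings to $\mathcal U$ such that every cost $G$ admits a quadratic $W\ge0$ and a number $\epsilon_G>0$ with*
$$\mathcal R_W(\hat u)-\min\mathcal R_W=\epsilon_G\,(G(u)-\min G)\qquad\text{for all feasible }u.$$

*Proof.* Each component has a visibility representation on an $O(n)\times O(n)$ integer grid [18]. In it, vertices are disjoint horizontal segments, and edges are vertical segments with disjoint interiors that meet only their two end vertices. Double the coordinates, assign the interior of each edge to one of its ends, and place the components in separate squares. We obtain disjoint connected pixel sets $B_v$, two of which are adjacent exactly when their vertices are. Call the remaining pixels *outer*. Let $\hat u$ equal $u_v$ on $B_v$ and $0$ on outer pixels.

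Add to the total variation the term $u_p$ for each outer pixel $p$. Add also $u_p-u_q$ for each grid edge such that $q\in B_b$ and either $p$ is outer, or $p\in B_a$ for an arc $(a,b)$. Such an edge now costs $2(u_p-u_q)^+$. The resulting function on $\mathcal U$ is a nonnegative integer and vanishes exactly at the labelings $\hat u$.

Finally add $\epsilon_G g_v$ at one pixel of each $B_v$, with $\epsilon_G$ so small that the total oscillation of these terms is less than $1$. Adding constants makes $W$ nonnegative. □

A *chain* consists of finite integer intervals $H_0,\dots,H_m$, $m\ge1$, and a cost depending on a parameter $t$:
$$C_t(h)=\sum_{j=1}^m c_j(h_{j-1},h_j)+\sum_{j=0}^m\big(f_j(h_j)+t\,\tilde f_j(h_j)\big),\qquad h_j\in H_j.$$
The functions $f_j,\tilde f_j$ are arbitrary. Each $c_j$ is submodular, that is, its mixed second differences are nonpositive. Any convex function of $h_j-h_{j-1}$ is submodular. We call the $h_j$ *heights*.

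For integers $0\le L\le R\le M$, a *history* on $(L,R]$ is a family $h(t)$, $t=L+1,\dots,R$, in which every height is nonincreasing in $t$. Its cost is $\sum_t C_t(h(t))$. It is determined by $L$, $R$ and the *thresholds*
$$v_{j,a}=L+\#\{t:h_j(t)\ge a\},\qquad a\in H_j.$$
We use the same letter for a vertex and its label.

**Lemma 2.2.** *For a chain with all $|H_j|\le H$, there is a connected order problem with $O(mH^2)$ vertices, among them $L$, $R$ and the $v_{j,a}$, with the following properties. The feasible values of these vertices are exactly those given by histories. Minimizing over the remaining vertices gives the cost of the history. The graph, and a minimizing choice of the remaining labels, do not depend on $C_t$.*

*Proof.* We may take $H_j=\{0,\dots,n_j\}$, so that $v_{j,0}=R$. For each $j\ge1$ take a rectangular grid of vertices $z^j_{a,b}$, $0\le a\le n_{j-1}$, $0\le b\le n_j$, with labels nonincreasing in $a$ and in $b$. Identify $z^j_{a,0}=v_{j-1,a}$ and $z^j_{0,b}=v_{j,b}$.

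These grids can be drawn as consecutive sectors of a fan around $R$, with every $v_{j,n_j}$ on the outer face. Put $L$ in that face and impose $L\le v_{j,n_j}$. The graph is planar, and its feasible thresholds are those of histories.

By submodularity there are $J^j_{ab}\ge0$ with
$$c_j(h,h')=c_j(h,0)+c_j(0,h')-c_j(0,0)-\sum_{1\le a\le h,\ 1\le b\le h'}J^j_{ab}.$$
Summed over $t$, the term $J^j_{ab}$ contributes $-J^j_{ab}(\min(v_{j-1,a},v_{j,b})-L)$. We represent it by $-J^j_{ab}(z^j_{a,b}-L)$. The choice $z^j_{a,b}=\min(v_{j-1,a},v_{j,b})$ is feasible and largest possible, hence optimal.

Every other term depends on one height, so it is a combination of indicators $[h_j\ge a]$ with coefficients affine in $t$. Summing such a coefficient over $L<t\le v_{j,a}$ gives $g(v_{j,a})-g(L)$ with $g$ of degree at most two. □

We may restrict an increment $h_j-h_{j-1}$ to an interval by adding a large multiple of its distance to that interval. We do so below without further comment.

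## 3. A parametric chain that reads the digits of a label.

Fix integers $k,B\ge2$. For $0\le l\le k+1$ and $0\le\nu\le k$, set
$$D=16^{k+1}B,\qquad \delta_l=D^{k+1-l},\qquad X_\nu=\Big\{\sum_{l=1}^\nu\delta_lx_l:\ x_l\in\{0,\dots,B-1\}\Big\}.$$
We call $x_1,\dots,x_\nu$ the digits of $x\in X_\nu$.

**Proposition 3.1.** *Let $0\le\nu\le k$, $|\kappa|\le1$ and $e\in\{-1,0,1\}^\nu$. There are $m<4^\nu$, signs $\sigma_j$, numbers $a_j,\beta_j$ and convex functions $\psi_j$ with the following property. For real heights with $y_j:=\sigma_j(h_j-h_{j-1})\in[0,B-1]$, put*
$$C_t(h)=\sum_{j=1}^m\Big(\psi_j(y_j)+\beta_j(h_j^2-h_{j-1}^2)-2ta_jy_j\Big).$$
*If $x\in X_\nu$, $|t-x|\le\delta_\nu/8$, and $h_0\in[0,B]$ is fixed, then $C_t$ has a unique minimizer. At this minimizer each $y_j$ is a digit of $x$, whose index depends only on $j$, and*
$$h_m=h_0+\sum_l e_lx_l,\qquad C_t(h)=x^2-2tx+2\kappa h_0x. \tag{3.1}$$

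*Proof.* We build a word whose letters have a level and a sign. Start with one letter of level $\nu+1$ and sign $+$. For $l=\nu,\nu-1,\dots,1$, insert after each existing letter two letters of level $l$, with signs $+,-$. If $e_l\neq0$, also append a letter of level $l$ and sign $e_l$ at the end. Each stage multiplies the length by at most $4$.

Number the final letters $0,\dots,m$ and let $\sigma_j$ be their signs. Let $I_l$ be the set of letters of level $l$, and $n_l=|I_l|$. Put $a_0=\kappa$, and $a_j=\delta_l/n_l$ for $j\in I_l$, $l\le\nu$.

For $l\le\nu$, let $j_0<\dots<j_s$ be the letters of level greater than $l$. Give the first letter of the level-$l$ pair inserted after $j_r$ the coefficient
$$\beta=\delta_l(\sigma_{j_r}a_{j_r}-\sigma_{j_{r+1}}a_{j_{r+1}}),$$
omitting the second term when $r=s$. All other $\beta_j$, including $\beta_0$, are zero. Thus $|\beta_j|\le2\delta_l^2/D$ on $I_l$.

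Writing $y_0=h_0$, we have
$$\sum_{j=1}^m\beta_j(h_j^2-h_{j-1}^2)=\sum_{i,j=0}^mQ_{ij}y_iy_j,\qquad Q_{ij}=\sigma_i\sigma_j\beta_{\max(i,j)}.$$
Suppose that $j$ has level greater than $l$. The signs of the level-$l$ letters before $j$ cancel, and the coefficients of those after $j$ telescope. Hence
$$\sum_{i\in I_l}Q_{ij}=\delta_la_j. \tag{3.2}$$
If $i$ and $j$ both have level at least $l$, then $|Q_{ij}|\le2\delta_l^2/D$. In particular $\gamma_l=\sum_{i,j\in I_l}Q_{ij}$ satisfies $|\gamma_l|\le\delta_l^2/(8B)$.

Let $\theta$ be the piecewise linear interpolant of $y^2$ at the integers. For $j\in I_l$ set $\psi_j=(\delta_l^2-\gamma_l)\theta/n_l$, which is convex. If $y_j=x_l$ for all $j\in I_l$ and all $l\le\nu$, then (3.2) and $\sum_{I_l}\sigma_j=e_l$ give (3.1).

It remains to show that every minimizer has this form. We use induction on $l$, treating $y_1,\dots,y_m$ as independent variables. Suppose that the levels below $l$ are correct, and let $j\in I_l$. By (3.2), the derivative of $C_t$ in $y_j$, divided by $\delta_l^2/n_l$, equals $\theta'(y_j)-2x_l+\rho$, where
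$$\rho=-\frac{\gamma_l}{\delta_l^2}\theta'(y_j)-\frac2{\delta_l}\Big(t-\sum_{l'\le l}\delta_{l'}x_{l'}\Big)+\frac{2n_l}{\delta_l^2}\sum_{i:\ \mathrm{level}(i)\ge l}Q_{ij}y_i.$$
The three terms have absolute values at most $\frac14$, $\frac14+2B/D$ and $4\cdot16^kB/D=\frac14$. So $|\rho|\le\frac78$. But $\theta'\ge2x_l+1$ to the right of $x_l$, and $\theta'\le2x_l-1$ to its left. Minimality therefore forces $y_j=x_l$. □

We call this cost a *decoder* of depth $\nu$ with *entry* $h_0$. Restricted to integer heights of absolute value at most $4^kB$, it can be used as part of a chain. The decoder *at scale $B$* is $C_t(h/B)$, with integer heights of absolute value at most $4^kB^2$. In both cases an integer entry gives an integer minimizer within these bounds, so (3.1) remains valid, with $h/B$ in place of $h$ in the second case.

## 4. Formulation of pairwise energies in terms of order problems.

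A *selector* for a set $Y$ of labels is a connected order problem with a distinguished vertex whose values at minimizers are exactly the elements of $Y$.

Two selectors confine a chain to a family of windows. Suppose that we have selectors for $c+X_\nu$ and $c+w+X_\nu$, where $0<w<\delta_\nu$. Identify their distinguished vertices with the vertices $L$ and $R$ of Lemma 2.2. Gluing planar graphs at a single vertex preserves planarity.

Add to the cost a large multiple of $R-L$, and a much larger multiple of the two selector costs. When both selectors are optimal, $R-L$ is nonnegative and congruent to $w$ modulo $\delta_\nu$, so its least value is $w$. The combined problem therefore minimizes the original cost over all histories on all windows
$$(L,R]=(c+x,\ c+x+w],\qquad x\in X_\nu. \tag{4.1}$$
The original cost may include any quadratic polynomial in $x$, placed at the vertex $L$.

**Lemma 4.1.** *Let $0\le\nu\le k$, and let $c\ge0$ be an integer with $c+\max X_\nu\le M$. Then $c+X_\nu$ has a selector with $2^{O(k)}B^2$ vertices.*

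*Proof.* For $\nu=0$ take one vertex with cost $(y-c)^2$.

To pass from $\nu$ to $\nu+1$, put $\delta=\delta_{\nu+1}$, $w=(B-1)\delta$ and $K=2w^2+1$. Both selectors needed for (4.1) exist by induction, and $w\le\delta_\nu/8$. We write the formulas for $c=0$; in general, replace $t$ by $t-c$.

Take two decoders of depth $\nu$ with $e=0$. The first, $C^-$, has $\kappa=-1$ and entry $s\in\{0,1\}$. The second, $C^+$, has $\kappa=1$ and entry $b\in\{0,\dots,B-1\}$. List the heights of $C^-$ in reverse order, followed by those of $C^+$, so that $s$ and $b$ are consecutive. Since $-2\delta sb$ is submodular,
$$C_t^-+KC_t^++s(2t-1-2\delta b)+Kb(w+1-2t)+\delta^2b^2/w$$
is a chain cost.

Fix a window and nonincreasing sequences $s(t)$, $b(t)$. By Proposition 3.1, each remaining optimal height is $s(t)$ or $b(t)$ plus a constant, so these heights form a history. With $\tau=t-x\in\{1,\dots,w\}$, the cost at $t$ is then
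$$(K+1)(x^2-2tx)+s(2\tau-1-2\delta b)+Kb(w+1-2\tau)+\delta^2b^2/w.$$
The sum over $\tau$ of the first term is a quadratic polynomial in $x$, which we cancel at $L$.

Let $r_a=\#\{\tau:b\ge a\}$. The third term sums to $K\sum_{a\ge1}r_a(w-r_a)$. This is zero when $b$ is constant and at least $K$ otherwise. The second and fourth terms sum to at least $-2w^2$. A nonconstant $b$ therefore has positive total cost.

For constant $b$, the total cost is $(r-\delta b)^2$, where $r=\#\{\tau:s=1\}$. So the minimum is zero, and at minimizers the threshold $x+r$ of $s$ takes exactly the values $x+\delta b\in X_{\nu+1}$. We distinguish this vertex.

The vertex counts satisfy $T_{\nu+1}\le2T_\nu+O(64^kB^2)$, which gives the bound. □

**Theorem 4.2.** *Let $M\ge D^{k+1}$. There is a connected oriented planar graph with $2^{O(k)}B^4$ vertices, and feasible labelings $u^x$, $x\in X_k$, with the following property. For every function of the digits of the form*
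$$\varphi(x)=\sum_{l<l'}\varphi_{ll'}(x_l,x_{l'}),$$
*there is a cost $G$ such that $G(u^x)-\min G=\varphi(x)-\min\varphi$ for all $x\in X_k$.*

*Proof.* Use (4.1) with $\nu=k$, $c=0$ and $w=1$. A history is then a single vector of heights, at $t=x+1$, and $|t-x|\le\delta_k/8$.

For each pair $l<l'$, concatenate four decoders of depth $k$ with $\kappa=0$, taking the last height of each as the entry of the next. Choose their scales and vectors $e$ so that, at their minimizers, they change the height by
$$+x_l,\qquad+Bx_{l'},\qquad-Bx_{l'},\qquad-x_l.$$
Restrict the five junction heights to
$$\{0\},\quad\{0,\dots,B-1\},\quad\{0,\dots,B^2-1\},\quad\{0,\dots,B-1\},\quad\{0\}.$$
Then concatenate these groups over all pairs.

Every entry, divided by its scale, lies in $[0,B]$. So each decoder costs at least $x^2-2(x+1)x$, and we subtract this polynomial at $L$ once for each decoder. For each $x$ the resulting cost is nonnegative and vanishes at exactly one vector of heights $h^x$. In $h^x$, the middle junction of the group $(l,l')$ equals $x_l+Bx_{l'}$.

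Multiply this cost by a large constant, and add $\varphi_{ll'}$ as a function of that middle junction. For each $x$ the optimum is still $h^x$, and its cost is now $\varphi(x)$.

Let $u^x$ consist of the labeling that Lemma 2.2 associates with $h^x$, together with fixed minimizers of the two selectors having the values $x$ and $x+1$. It does not depend on $\varphi$, and the stated identity follows. The chain has $2^{O(k)}$ heights, each with $2^{O(k)}B^2$ values, which gives the size. □

## 5. The size of linear formulations for quadratic data terms.

A *linear formulation of size $f$* is a polyhedron $\mathcal P$, defined by $f$ inequalities and any number of equations, together with points $\xi(u)\in\mathcal P$ for $u\in\mathcal U$. We require that every quadratic $W\ge0$ admit an affine function $\lambda_W$ with
$$\lambda_W(\xi(u))=\mathcal R_W(u)\quad(u\in\mathcal U),\qquad\min_{\mathcal P}\lambda_W=\min_{\mathcal U}\mathcal R_W.$$
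The dependence of $\xi$ on $u$, and of $\lambda_W$ on $W$, is arbitrary. The subgraph formulation has size $O(N^2M)$ by [3, Propositions 5.1 and 5.3].

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $M_0$ such that, whenever $M_0\le M\le N^{c\log N}$, every linear formulation has size at least $N^2M^{1-\varepsilon}$.*

In particular, there is no linear formulation of size polynomial in $N$ and $\log M$.

We first prove a covering lemma. Let $B=2^b$ and $\Sigma=\{1,\dots,B-1\}$. For a tuple $S=(S_1,\dots,S_k)$ of subsets of $\Sigma$ and $x\in\Sigma^k$, put
$$F(S,x)=\big(\#\{l:x_l\notin S_l\}-1\big)^2.$$

**Lemma 5.2.** *At least $(B/(8kb))^k$ rectangles $\mathcal S\times\mathcal X$ on which $F>0$ are needed to cover the positive entries of $F$.*

*Proof.* Fix such a rectangle. Choose $S$ uniformly at random and write $\Pi=S_1\times\dots\times S_k$. Define
$$Z_l=\{x_l:\ x\in\mathcal X,\ x_i\in S_i\text{ for all }i\ne l\}.$$
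Then $\mathcal X\cap\Pi\subseteq Z_1\times\dots\times Z_k$. If $S\in\mathcal S$, then $Z_l\subseteq S_l$, since otherwise the rectangle would contain a zero.

The set $Z_l$ is independent of $S_l$. Hence the probability that both $Z_l\subseteq S_l$ and $|Z_l|\ge kb$ is at most $B^{-k}$. It follows that
$$\mathbb E\big[\mathbf 1_{S\in\mathcal S}\,|\mathcal X\cap\Pi|\big]\le(kb)^k+k\le(2kb)^k.$$
All pairs with $x\in\Pi$ must be covered, and $\mathbb E|\Pi|=((B-1)/2)^k\ge(B/4)^k$. □

*Proof of Theorem 5.1.* Put $\mu=\log_2M$ and choose
$$k+1=\lfloor\sqrt{\varepsilon\mu}/4\rfloor,\qquad b=\lfloor\mu/(k+1)\rfloor-4(k+1),\qquad B=2^b.$$
For large $M$ we have $k,B\ge2$ and $D^{k+1}\le M$. With constants depending on $\varepsilon$,
$$k,b=O(\sqrt\mu),\qquad kb\ge(1-\varepsilon/4)\mu-O(\sqrt\mu).$$
The graph of Theorem 4.2 has $n=2^{O(\sqrt\mu)}$ vertices. For $c$ small enough, $Cn\le N$. Lemma 2.1 then accommodates $T=\lfloor N/(Cn)\rfloor^2\ge N^22^{-O(\sqrt\mu)}$ copies of it.

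Extend $F(S,\cdot)$ to the digit $0$ by declaring $0\notin S_1$, and $0\in S_l$ for $l\ge2$. This is a pairwise function of the digits, with minimum $F(S,0)=0$.

For a copy $i$ and a tuple $S$, let $W_{i,S}$ be the data term obtained by using $\varphi=F(S,\cdot)$ in copy $i$ and $\varphi=0$ elsewhere. For a copy $j$ and $x\in\Sigma^k$, let $\hat u^{j,x}\in\mathcal U$ be obtained by using $u^x$ in copy $j$ and $u^0$ elsewhere. Then, for some $\epsilon_{i,S}>0$,
$$\mathcal R_{W_{i,S}}(\hat u^{j,x})-\min\mathcal R_{W_{i,S}}=\begin{cases}\epsilon_{i,S}F(S,x)&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases} \tag{5.1}$$

Consider a formulation of size $f$. By Farkas' lemma, $\lambda_W-\min_{\mathcal P}\lambda_W$ is, on $\mathcal P$, a nonnegative combination of the constant $1$ and the slacks of the $f$ inequalities. So the matrix (5.1) is a sum of $f+1$ nonnegative matrices of rank at most one. Their supports are rectangles of positive entries that cover all positive entries, and each lies in one diagonal block. By Lemma 5.2,
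$$f+1\ge T\Big(\frac B{8kb}\Big)^k\ge N^2M^{1-\varepsilon/4}\,2^{-O(\sqrt\mu\log\mu)}.$$
This proves the theorem for large $M$. □

## 6. Narrow bands for disparity estimation.

We now take the stereo data term of [3, (8.1)],
$$W((i,j),s)=\alpha\,\big(I_1(i,j)-I_2(i+s,j)\big)^2.$$
The image $I_2$ is extended periodically beyond the right edge; any extension by its own gray levels would do. We write $\mathcal R=\mathcal R_W$, and $\mathcal B(v,r)=\{u\in\mathcal U:\|u-v\|_\infty\le r\}$ for the band of half-width $r$ around $v$.

SETH states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. We use the following consequence [12, 19]. Given two sets of $n$ vectors in $\{0,1\}^d$, $d=O(\log^2n)$, one cannot decide in time $O(n^{2-\delta})$, for any $\delta>0$, whether a vector of the first is orthogonal to a vector of the second.

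**Theorem 6.1.** *Assume SETH. Fix rational numbers $\alpha>0$, $\gamma\in(0,1]$, $\eta\in(0,\frac12)$ and $\varepsilon\in(0,1)$. For images with values in $\{0,\frac12,1\}$ and $M=\lfloor N^\gamma/2\rfloor$, none of the following tasks can be performed in time $O(N^2M^{1-\varepsilon})$:*

*(i) computing $\min\mathcal R$;*

*(ii) finding $v$ such that $\mathcal B(v,(\frac12-\eta)M)$ contains a global minimizer;*

*(iii) deciding whether a given $u$, promised to minimize $\mathcal R$ on $\mathcal B(u,(1-\eta)M)$, is a global minimizer.*

The widths are sharp. For $\eta=0$, the constant $v=M/2$ solves (ii), and the answer to (iii) is always yes.

### 6.1. Comparing two vectors.

Pad the vectors with zeros so that $w=d+1$ is even and $\alpha w\ge8$. The image $I_2$ will be binary. A *gray* pixel, one with $I_1=\frac12$, then costs $\alpha/4$ at every disparity. We subtract these constants from $\mathcal R$.

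A *cell* for a vector $a\ne0$ is a rectangle of pixels. Its columns form three groups of $w$: left, central and right. Its rows form five consecutive groups of sizes $w,w,d,w,w$. The middle rows are the *test rows* $y=1,\dots,d$. Let $\chi_0$ be the indicator of the two $w\times w$ squares where the central columns meet the second and fourth groups of rows. Let $\chi_1$ be the indicator of the rectangle spanned by these squares.

Outside the test rows, set $I_1(i,j)=(i+\chi_0(i,j))\bmod2$. In each test row $y$ with $a_y=1$, set $I_1=0$ at the $w/2$ central pixels with even $i$, and call these *test pixels*. All other pixels of the test rows are gray.

Set $I_2(i,j)=i\bmod2$, except in certain *blocks*. A block for a vector $b$ consists of $w$ consecutive columns, in which $I_2$ is set to $0$ on each test row $y$ with $b_y=0$. Blocks in the same rows will be separated by at least $9w$ columns, and no pixel of a cell will be able to reach the right edge of the image.

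A cell pixel outside the test rows thus costs $\alpha$ if $u\not\equiv\chi_0\pmod2$, and zero otherwise. A test pixel in row $y$ costs zero if $u$ is even or if it is matched into a block with $b_y=0$. Otherwise it costs $\alpha$.

Let $E(u)$ be the energy of the pixels and edges within the cell. For even $m$,
$$E(m+\chi_0)=8w,\qquad E(m+\chi_1)=8w-2, \tag{6.1}$$
where the second identity requires that the shift $m+1$ carry the central columns onto a block with $a\cdot b=0$.

**Lemma 6.2.** *Always $E(u)\ge8w-2$. If $E(u)<8w$, then some test pixel is matched into a block with $a\cdot b=0$.*

*Proof.* Charge each row and each column of the cell with the number of parity changes of $u$ along it, plus half the data cost of its pixels outside the test rows. The total charge plus the cost of the test pixels is at most $E(u)$.

A line containing $w$ pixels of wrong parity outside the test rows is charged at least $4$. On any other line, each group of $w$ pixels outside the test rows contains one of correct parity. Hence each of the $2w$ rows meeting the squares is charged at least $2$. Each central column is charged at least $2$, and at least $4$ unless $u$ is odd on all its test rows.

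Let $z$ be the number of central columns that are odd on all test rows. The charges counted so far total at least $8w-2z$. This proves the lemma if $z=0$.

Suppose $z\ge1$. If every test row has an even value of $u$ in both side groups, the test rows are charged at least $2d$ in total. Otherwise some test row is odd throughout one side group, and each of those $w$ columns is charged at least $2$. In either case
$$E(u)\ge8w-2z+2d+(\text{cost of the test pixels}).$$
Since $z\le w=d+1$, the first assertion follows.

If $E(u)<8w$, then $z=w$ and the test pixels cost less than $2$. The oscillation of $u$ on the cell is also less than $8w$. The matches of the central pixels therefore differ by less than $9w$ columns, and meet at most one block. A row with $a_y=1$ would cost $\alpha w/2\ge4$ unless one of its test pixels were matched into a block with $b_y=0$. Since $a\ne0$, such a block exists, and it satisfies $a\cdot b=0$. □

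### 6.2. Filling the images.

*Proof of Theorem 6.1.* Take two sets of $n$ vectors. We may assume that the first does not contain $0$. Put $P=10w$ and $K=\lfloor\eta M/(4P)\rfloor$, and split each set into $\lceil n/K\rceil$ groups of at most $K$ vectors.

Divide the images into aligned *tiles* of $2M$ columns and $5w$ rows. Within a tile, the cell at position $r$ occupies columns $Pr+1,\dots,Pr+3w$ and all rows but the last. The block at position $s$ occupies columns $Ps+w+2,\dots,Ps+2w+1$. The shift $P(s-r)+1$ carries the central columns of this cell onto this block.

For each pair of groups, one from each set, use two identical tiles. In each, place cells for the first group at positions among $0,\dots,K-1$, and blocks for the second at positions among $K,\dots,2K-1$. Call these cells *ordinary*.

One further tile holds a *decoy*: a cell for $(1,\dots,1)$ at position $0$, and a block for the zero vector at position $s^*=\lfloor(M-1)/P\rfloor$. All pixels outside cells are gray. Pixels of a cell can only be matched within their own tile.

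We need $2\lceil n/K\rceil^2+1$ tiles, and $\Omega(N^2/(Mw))$ are available. We may thus choose $N$ with $N^2M=\Theta(n^2w^3)$. Then $M=n^{\Theta(1)}$, so $N^2M^{1-\varepsilon}=O(n^{2-\delta})$ for some $\delta>0$, and the images can be built within this time. It remains to show that, for large $n$, each task decides whether an orthogonal pair exists.

Let $E_0$ be $8w$ times the number of cells. Let $u^\circ$ equal $Ps^*$ outside the cells, $Ps^*+\chi_0$ on ordinary cells, and $Ps^*+\chi_1$ on the decoy. By (6.1), $\mathcal R(u^\circ)=E_0-2$. By Lemma 6.2, an ordinary cell with energy below $8w$ contains a disparity of at most $2KP\le\eta M/2$. Therefore
$$\mathcal R(u)<E_0-2\quad\Longrightarrow\quad\min_pu_p\le\eta M/2. \tag{6.2}$$

Suppose that an orthogonal pair exists. It occurs in two tiles with the same shift, so (6.1) gives $\min\mathcal R\le E_0-4$. By (6.2), every global minimizer has a disparity of at most $\eta M/2$.

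Suppose that no such pair exists. By Lemma 6.2, $\min\mathcal R=E_0-2$. At any minimizer, the decoy has energy $8w-2$, the ordinary cells have energy $8w$, and no edge outside the cells or leaving a cell carries a jump. The pixels outside the cells form a connected set, so they share one disparity, and every other disparity is within $8w$ of it. Some test pixel of the decoy is matched into its block, and so has disparity at least $M-11w$. Hence all disparities of every minimizer are at least $M-27w$.

The minimum distinguishes the two cases, which proves (i). A solution $v$ of (ii) has $\min_p v_p<M/2$ in the first case and $\min_p v_p>M/2$ in the second, which proves (ii). Finally, $u^\circ\ge M-10w$, so by (6.2) it always minimizes $\mathcal R$ on $\mathcal B(u^\circ,(1-\eta)M)$. It is a global minimizer exactly in the second case, which proves (iii). □

## REFERENCES

[1] F. Bach, *Efficient algorithms for non-convex isotonic regression through submodular optimization*, arXiv:1707.09157.

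[2] A. Backurs and P. Indyk, *Edit distance cannot be computed in strongly subquadratic time (unless SETH is false)*, STOC, 2015.

[3] A. Baeza, V. Caselles, P. Gargallo, and N. Papadakis, *A narrow band method for the convex formulation of discrete multi-label problems*, Multiscale Model. Simul., 8 (2010).

[4] H. Bauermeister, E. Laude, T. Möllenhoff, M. Moeller, and D. Cremers, *Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields*, arXiv:2107.06028.

[5] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich, *Small extended formulations for cyclic polytopes*, Discrete Comput. Geom., 53 (2015).

[6] K. Bringmann and M. Künnemann, *Quadratic conditional lower bounds for string problems and dynamic time warping*, FOCS, 2015.

[7] P. Carstensen, *The complexity of some problems in parametric linear and combinatorial programming*, PhD thesis, University of Michigan, 1983.

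[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS, 2022.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015).

[10] K. Gajjar and J. Radhakrishnan, *Parametric shortest paths in planar graphs*, arXiv:1811.05115.

[11] D. S. Hochbaum, *An efficient algorithm for image segmentation, Markov random fields and related problems*, J. ACM, 48 (2001).

[12] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001).

[13] H. Ishikawa, *Exact optimization for Markov random fields with convex priors*, IEEE Trans. Pattern Anal. Mach. Intell., 25 (2003).

[14] M. Kwan, L. Sauermann, and Y. Zhao, *Extension complexity of low-dimensional polytopes*, arXiv:2006.08836.

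[15] K. Mulmuley and P. Shah, *A lower bound for the shortest path problem*, J. Comput. System Sci., 63 (2001).

[16] T. Pock, T. Schoenemann, G. Graber, H. Bischof, and D. Cremers, *A convex formulation of continuous multi-label problems*, ECCV, 2008.

[17] F. Stangl, M. Souiai, and D. Cremers, *Performance evaluation of narrow band methods for variational stereo reconstruction*, GCPR, 2013.

[18] R. Tamassia and I. G. Tollis, *A unified approach to visibility representations of planar graphs*, Discrete Comput. Geom., 1 (1986).

[19] R. Williams, *A new algorithm for optimal 2-constraint satisfaction and its implications*, Theoret. Comput. Sci., 348 (2005).

[20] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991).
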